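# No Small Predictable Step-Size Rule Rescues Over-the-Air Subgradient Descent on Nonconvex Lipschitz Losses in Large High-SNR Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study Sub-Gradient descent Multiple Access (SGMA), in which $N$ nodes send local subgradients simultaneously over a fading multiple access channel (MAC) and a parameter server (PS) steps against their noisy sum. SGMA was introduced for nonsmooth convex losses. We ask whether some choice of step sizes makes it reach stationarity on all nonconvex Lipschitz losses. We answer negatively for large networks with weak receiver noise and for small predictable steps, meaning steps fixed before the current signal arrives. When fading dominates the receiver noise, we construct one explicit instance in three variables that defeats all such rules, even rules designed with full knowledge of the instance. With high probability, every iterate and every average of iterates stays far from Goldstein stationarity, and the loss grows linearly in the sum of the steps. For steps with a prescribed bound on their sum of squares, a second instance gives bounded iterates with no Clarke critical cluster point. Finally, in four variables, the stationarity error is a universal fraction of the Lipschitz constant, however weak the fading and noise are. This last result holds for black-box rules, including normalization and clipping, whose nominal steps lie between a positive nonsummable sequence and a small cap.

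**INDEX TERMS** Distributed learning, subgradient methods, adaptive step size, nonsmooth nonconvex optimization, multiple access channel (MAC), over-the-air (OTA) computation.

## I. INTRODUCTION

We consider $N$ nodes that cooperate with a PS to minimize

$$F(\theta)=\frac1N\sum_{n=1}^N f_n(\theta),\qquad \theta\in\mathbb R^d, \tag{1}$$

where $f_n$ is held by node $n$. In many learning tasks, such as training networks with rectified linear units, these losses are neither differentiable nor convex. The realistic goal is then an approximately stationary point.

### A. SUBGRADIENT LEARNING WITH OTA COMPUTATION

OTA schemes let the channel add the nodes' analog signals, so the bandwidth does not grow with $N$ [2], [3]. Gez and Cohen [1] brought this approach to nondifferentiable convex losses. Their algorithm, SGMA, applies the faded and noisy sum of subgradients directly. They analyzed constant, normalized, diminishing and square-summable steps, and recommended an energy scaling under which the channel distortion vanishes as $N$ grows.

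Once the energy is set, the step size is the design choice that remains. It is natural to hope that a good step-size rule, helped by the randomness of the channel, extends SGMA to nonconvex losses. A counterexample tuned to one schedule would not settle this, since the PS could detect the failure and change its steps. We therefore consider all rules at once.

### B. MAIN RESULTS

Our results concern large networks with weak receiver noise, and hold with high probability when the steps are suitably bounded.

First, when fading dominates the noise, we give fixed losses on which every predictable rule fails (Theorem 1). The rule may know the losses and the whole past, and its steps may be arbitrarily small and irregular. For each rule and finite horizon, piecewise affine losses suffice (Corollary 1).

Second, in the same regime, failure does not require divergence. Under square-summable steps, the iterates can remain bounded while none of their cluster points is critical (Theorem 2).

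Third, improving the channel does not help. For black-box rules with a nonsummable lower bound on the steps, the error is a universal fraction of the Lipschitz constant, even with identical nodes and no fading (Theorem 3).

All three theorems follow from one drift inequality that holds for every step size (Lemma 1).

### C. OTHER RELATED WORK

Nonconvex OTA learning has been analyzed for smooth losses [4], [5]. The stochastic subgradient method converges asymptotically on tame functions [6], and related results use a chain rule along curves [7].

The closest negative results are those of Daniilidis and Drusvyatskiy [8], Ríos-Zertuche [9], and Patel and Berahas [10]. They construct pathological noiseless trajectories for prescribed steps. Here the instance is fixed before the rule, and the failure survives Gaussian noise. Recent stochastic counterexamples [11], [12] concern attraction to nonminimizing points, whereas our iterates avoid the critical set altogether.

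Goldstein stationarity [13] is attainable in polynomial time by methods that combine past gradients with randomized queries [14], [15]. These methods need only unbiased gradients with bounded second moment, which the MAC supplies. Dimension-free guarantees are impossible for deterministic algorithms [16], and Kornowski [17] obtained tight polynomial lower bounds for zero-respecting algorithms with exact gradients. Our bounds concern a narrower class of algorithms, but hold in fixed dimension and for unlimited time.

Two ideas are borrowed. Directed motion driven by state-dependent noise is the principle of Brownian motors [18]. The use of fine oscillations to make exact gradients behave like random ones appears in Kong and Tao [19].

## II. SYSTEM MODEL AND PROBLEM STATEMENT

We use the channel of [1]. After phase correction, the gains $h_{n,k}$ are i.i.d. over nodes and iterations, with mean $\mu_h>0$ and variance $\sigma_h^2<\infty$. The energy coefficient is $E_N$, and the receiver noise has variance $\sigma_w^2>0$ per coordinate. Define

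$$\gamma=\frac{\sigma_h}{\mu_h\sqrt N},\qquad \sigma=\frac{\sigma_w}{\mu_hN\sqrt{E_N}}. \tag{2}$$

Each $f_n$ is $M$-Lipschitz, and $g_n(\theta)$ is any measurable selection of its Clarke subdifferential. For $\delta\ge0$, we measure stationarity by

$$S_\delta(\theta)=\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{\|\theta'-\theta\|\le\delta}\partial F(\theta')\Big).$$

Thus $S_0(\theta)=0$ means that $\theta$ is Clarke critical, and $S_\delta(\theta)\le\epsilon$ is $(\delta,\epsilon)$-Goldstein stationarity. The initial point $\theta_0$ is given.

## III. THE SGMA ALGORITHM WITH GENERAL STEP-SIZE RULES

At iteration $k$ the nodes transmit $g_n(\theta_k)$. After matched filtering and scaling, the PS holds $v_k$ and broadcasts $\theta_{k+1}$, where

$$v_k=\frac1{N\mu_h}\sum_{n=1}^Nh_{n,k}\,g_n(\theta_k)+\sigma\xi_k,\qquad \theta_{k+1}=\theta_k-\alpha_kv_k. \tag{3}$$

The vectors $\xi_k\sim\mathcal N(0,I_d)$ are independent of each other and of the gains. We consider two classes of rules.

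A **predictable rule** chooses $\alpha_k\ge0$ as a measurable function of $v_0,\dots,v_{k-1}$, the past gains and a private random seed. In Theorems 1 and 2, this function may be designed after the losses are known.

A **black-box rule** is fixed before the loss is drawn. From the same information and the exact values $F(\theta_0),\dots,F(\theta_k)$, it chooses a positive function $A_k$ and sets $\alpha_k=A_k(\|v_k\|)$. We require that $A_k(t)$ be nonincreasing and $tA_k(t)$ nondecreasing. This allows normalization, clipping and AdaGrad-norm scaling. We call $A_k(M)$ the nominal step.

## IV. PERFORMANCE ANALYSIS

Below, $c>0$ is a universal constant, and $N_0$ depends only on the fading law. We start with the fading-limited case.

**Theorem 1:** *Let $d\ge3$, $\sigma_h>0$, $N\ge N_0$, $L=\gamma M$ and $\sigma\le cL$. For every $\Delta>0$ there are $M$-Lipschitz losses with $F(\theta_0)-\min F\le\Delta$ and the following property. For every $\bar\alpha>0$ and every predictable rule with $\alpha_k\le\bar\alpha$, with probability at least $1-\bar\alpha L^2/(c\Delta)$,*

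$$F(\theta_k)\ge F(\theta_0)-\frac\Delta2+cL^2\sum_{j<k}\alpha_j\quad\text{for all }k, \tag{4}$$

*and*

$$S_{\Delta/L}(\theta)\ge cL\quad\text{for all }\theta\in\operatorname{conv}\{\theta_0,\theta_1,\dots\}. \tag{5}$$

All proofs are in the Appendix. Theorem 1 needs (i) a large network; (ii) total energy $NE_N\ge\sigma_w^2/(c\sigma_hM)^2$; and (iii) steps that are small compared with $\Delta/L^2$. By (5), neither selecting the best iterate nor averaging helps. By (4), the usual condition $\sum\alpha_k=\infty$ sends the loss to infinity.

**Corollary 1:** *Under the conditions of Theorem 1, fix a rule and a finite horizon $T$. There are piecewise affine $M$-Lipschitz losses with $F(\theta_0)-\inf F\le2\Delta$ such that, with probability at least $1-2\bar\alpha L^2/(c\Delta)$, we have $S_{\Delta/(2L)}\ge cL/2$ on $\operatorname{conv}\{\theta_0,\dots,\theta_T\}$.*

Convergence theorems for nonconvex losses commonly assume bounded iterates. That assumption does not remove the obstruction.

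**Theorem 2:** *Let $d,\sigma_h,N,L,\sigma$ be as in Theorem 1. For every $R>0$ there are bounded $M$-Lipschitz losses with the following property. For every $A>0$ and every predictable rule with $\sum_k\alpha_k^2\le A$, with probability at least $1-AL^2/(cR^2)$, the iterates are bounded and every cluster point satisfies $S_0\ge cL$.*

In particular, the convergence theorem of [6] does not extend to all Lipschitz losses for any Robbins–Monro schedule, even when the noise has a nondegenerate Gaussian component.

The level $L=\gamma M$ decreases with $N$. Against black-box rules, the error need not decrease at all.

**Theorem 3:** *Let $d\ge4$ and $\gamma+\sigma/M\le c$. Fix $\Delta,\bar\alpha>0$ and positive numbers $a_k$ with $\sum a_k=\infty$. There is a random $M$-Lipschitz function $F$ with $F(\theta_0)-\min F\le\Delta$ and the following property. If all $f_n=F$, then for every black-box rule with $a_k\le A_k(M)\le\bar\alpha$, with probability at least $1-\bar\alpha M^2/(c\Delta)$, we have $F(\theta_k)\to\infty$ and (5) holds with $L=M$.*

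By Fubini's theorem, each such rule fails with this probability on some fixed $F$. Under the scaling $E_N=\Omega(N^{\epsilon-2})$ of [1], both $\gamma$ and $\sigma$ tend to zero. Theorem 3 therefore applies to all sufficiently large networks designed in this way.

## V. DISCUSSION

The hard loss has a V-shaped valley along the plane $z=0$. Its sides carry grooves along the lines $x+|z|=\text{const}$, with spacing proportional to $|z|$. The nodes disagree in a way that makes the fading noise point along the grooves.

A step that is small relative to $|z|$ follows a groove toward the valley, which increases $x$. A larger step may cross the valley, which increases $|z|$ on average and prepares another descent. The pattern repeats at every scale, so shrinking the steps does not escape it. Adding a weak slope in $x$ turns this motion into ascent.

The results have limitations. They are worst-case statements, and the constant $c$ is very small. They do not cover strong receiver noise, momentum or coordinatewise preconditioning. They also exclude rules that inspect the direction of the current signal, such as line searches. Such a rule could steer the iterate by waiting until the noise points where it wants to go. We do not settle whether predictable rules can succeed at a fixed low SNR.

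## VI. CONCLUSION

In large networks with weak receiver noise, SGMA has no stationarity guarantee over nonconvex Lipschitz losses under the step-size rules considered here. The same channel supports methods that do have such guarantees [15], so the obstruction lies in the form of the update.

## APPENDIX

We first construct the basic instance and prove two lemmas. We then prove the theorems in order.

### A. THE CONSTRUCTION AND THE DRIFT INEQUALITY

Write $(x,y,z)$ for the first three coordinates, $r=|z|$ and $u=x+r$. We fix numerical constants in this order: a small $c_1$, a large $K$, and a small $\eta$ that is a power of $2$. The letter $C$ denotes numerical constants independent of these three. Put $\varepsilon=\eta^2$. The constant $c$ in the theorems is chosen last.

Take a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{m\in\mathbb Z}\chi(2^{-m}r)=1$ for $r>0$. Take a smooth $4\pi$-periodic $\omega\ge0$ of mean one, supported in $[-1/4,1/4]+4\pi\mathbb Z$. Let $\Gamma$ be a periodic primitive of $\omega-1$. With $\ell_m=\eta2^m$, define

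$$P(u,r)=-\frac34\sum_m\chi(2^{-m}r)\,\ell_m\sin\frac u{\ell_m},\qquad
Q(u,r)=\frac34\sum_m\chi(2^{-m}r)\,\ell_m\,\Gamma\Big(\frac u{\ell_m}\Big),$$

and set both to zero at $r=0$. At most two consecutive indices are active at each $r$. Hence, for $W\in\{P,Q\}$ as a function of $(u,r)$,

$$|W|\le C\eta r,\quad |W_u|\le C,\quad |W_r|\le C\eta,\quad |W_{rr}|\le\frac{C\eta}r,\quad \|\nabla^2W\|\le\frac C{\eta r}. \tag{6}$$

The base loss, the Lyapunov function and the disagreement function are

$$B=\eta\big(r+P(u,r)\big),\qquad \Psi=x+y+\frac r2+Q(u,r),\qquad V_\kappa=x+\kappa y-r,$$

where $\kappa\in\{0,1\}$. They are smooth off $z=0$. By (6), $B$ is $C\eta$-Lipschitz and $\Psi$ is $C$-Lipschitz. Since also $P_u\ge-3/4$, for small $\eta$ we have

$$0\le B\le2\eta r,\qquad x+y\le\Psi\le x+y+r,\qquad \operatorname{sign}(z)\,\partial_zB\ge\eta/5. \tag{7}$$

For $z\ne0$, differentiation gives

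$$\begin{aligned}\eta^{-1}\langle\nabla B,\nabla\Psi\rangle&=P_u(1+Q_u)+(1+P_u+P_r)\big(\tfrac12+Q_u+Q_r\big)\\&\le(1+2P_u)\big(\tfrac34+Q_u\big)-\tfrac14+C\eta.\end{aligned}$$

Here $\frac34+Q_u=\frac34\sum_m\chi(2^{-m}r)\,\omega(u/\ell_m)\ge0$. If this sum is positive, then $u/\ell_m\in[-1/4,1/4]+4\pi\mathbb Z$ for some active $m$. Every active $m'$ has $|m'-m|\le1$, so $\cos(u/\ell_{m'})\ge\cos(1/2)>2/3$ and $1+2P_u<0$. The product is therefore never positive, and

$$\langle\nabla B,\nabla\Psi\rangle\le-\eta/5. \tag{8}$$

Let $p=\Pr(\mathcal N(0,1)\ge K)$, so that $p\le K^{-2}$. Call a random variable $J$ *admissible* if it is symmetric, $\mathbb EJ^2=1$, and $\Pr(|J|\ge K)\ge p$.

**Lemma 1:** *For admissible $J$, every $\theta$ with $z\ne0$, and every $\alpha\ge0$,*

$$\mathbb E\,\Psi\big(\theta-\alpha\nabla B(\theta)-\alpha J\nabla V_\kappa(\theta)\big)\ge\Psi(\theta)+\eta\alpha/6.$$

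*Proof:* By reflection, assume $z=r>0$. Then $\nabla V_\kappa=(1,\kappa,-1)$.

*Case 1: $\alpha\le2r/K$.* Let $\theta'=\theta-\alpha\nabla B(\theta)$. The segment from $\theta$ to $\theta'$ has third coordinate in $[r/2,2r]$. By (6), (8) and Taylor's theorem,

$$\Psi(\theta')\ge\Psi(\theta)+\eta\alpha/5-C\eta\alpha^2/r.$$

Along the line $\theta'-t(1,\kappa,-1)$, the function $\Psi$ is the sum of an affine function, the convex function $|z'+t|/2$, and a term $\psi(t)$ coming from $Q$.

For $|t|\le z'/2$, the variable $u$ is constant on this line, so $\psi(t)=Q(u',z'+t)$ and $|\psi''|\le C\eta/r$. For $|t|>z'/2$, each of $|\psi(t)|$, $|\psi(0)|$ and $|t\psi'(0)|$ is at most $C\eta|t|$. In both ranges,

$$|\psi(t)-\psi(0)-t\psi'(0)|\le C\eta t^2/r.$$

Put $t=\alpha J$ and apply Jensen's inequality to the convex part. The total expected gain is at least

$$\eta\alpha/5-C\eta\alpha^2/r\ge\eta\alpha\,(1/5-C/K)\ge\eta\alpha/6.$$

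*Case 2: $\alpha>2r/K$.* Deleting the displacement $\alpha\nabla B$ changes $\Psi$ by at most $C\eta\alpha$. By (6), the two values of $Q$ contribute at most $C\eta(r+\alpha)\le CK\eta\alpha$ in expectation. The change in $x+y$ has mean zero. By symmetry of $J$,

$$\mathbb E|r+\alpha J|-r=\mathbb E(\alpha|J|-r)_+\ge pK\alpha/2.$$

The gain is thus at least $pK\alpha/4-CK\eta\alpha$. This exceeds $\eta\alpha/6$ once $\eta$ is small compared with $p$. ∎

Now consider an adapted process in $\mathbb R^3$ satisfying

$$\theta_{k+1}=\theta_k-\alpha_k\big(\nabla B(\theta_k)+J_k\nabla V_\kappa(\theta_k)+e_k\big). \tag{9}$$

Write $\mathbb E_k$ for expectation given the past $\mathcal F_k$, and let $\alpha_k\ge0$ be $\mathcal F_k$-measurable. Whenever $\alpha_k>0$, assume that $z_k\neq0$, that $J_k$ is conditionally admissible, and that $\mathbb E_k\|e_k\|^2\le c_1^2\eta^2$. The error $e_k$ may be biased and may depend on $J_k$.

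**Lemma 2:** *Such a process satisfies $\mathbb E_k\|\theta_{k+1}-\theta_k\|^2\le C\alpha_k^2$ and*

$$\mathbb E_k\Psi(\theta_{k+1})-\Psi(\theta_k)\ge\eta\alpha_k/8,\qquad \operatorname{sign}(z_k)\,\mathbb E_k(z_{k+1}-z_k)\le0. \tag{10}$$

*If moreover $\alpha_k\le\bar\alpha$, $x_0=y_0=0$ and $|z_0|\le D/10$, then with probability at least $1-C\bar\alpha/(\eta D)$,*

$$x_k+y_k\ge\frac\eta{20}\sum_{j<k}\alpha_j-D\quad\text{for all }k. \tag{11}$$

*Proof:* The moment bound follows from (9). For small $c_1$, (10) follows from Lemma 1, the Lipschitz bound on $\Psi$, and (7).

For (11), we may assume that $\bar\alpha/(\eta D)$ is below any given numerical constant, since otherwise the claim is empty. Put $\phi(z)=\sqrt{z^2+D^2/100}$ and $\Phi=\Psi-\phi$. By (7), $\Phi\le x+y$ and $\Phi(\theta_0)\ge-D/5$. Since $\phi'$ has the sign of $z$ and $\phi''\le10/D$, (10) gives

$$\mathbb E_k\Phi(\theta_{k+1})-\Phi(\theta_k)\ge\eta\alpha_k/8-C\alpha_k^2/D\ge\eta\alpha_k/10.$$

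The conditional variance of this increment is at most $C\bar\alpha\alpha_k$.

The Dubins–Savage inequality [20] states that a martingale $X$ with $X_0=0$ and predictable quadratic variation $\langle X\rangle$ satisfies, for $a,b>0$,

$$\Pr\big(\exists k:\ X_k\ge a+b\langle X\rangle_k\big)\le(1+ab)^{-1}.$$

Apply it to the negative of the martingale part of $\Phi(\theta_k)$, with $a=D/2$ and $b=\eta/(20C\bar\alpha)$. This gives (11). ∎

### B. PROOF OF THEOREM 1 AND COROLLARY 1

Let $N'=2\lfloor N/2\rfloor$. Set $b_n=1$ for $N'/2$ nodes, $b_n=-1$ for $N'/2$ nodes, and $b_n=0$ for any remaining node. Let $C_0\ge1$ be a sufficiently large numerical constant. Given $(C_0/4)$-Lipschitz functions $F^\circ$ and $V$, define

$$f_n=\lambda F^\circ+\frac{M b_n}{C_0}V,\qquad \lambda=\frac{M\sigma_h\sqrt{N'}}{C_0N\mu_h}\in\Big[\frac L{2C_0},\frac L{C_0}\Big]. \tag{12}$$

For $\gamma\le1$, these losses are $M/2$-Lipschitz, and $F=\lambda F^\circ$. Where they are smooth,

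$$v_k/\lambda=H_k\nabla F^\circ+J_k\nabla V+(\sigma/\lambda)\xi_k, \tag{13}$$

with

$$H_k=\frac{\sum_nh_{n,k}}{N\mu_h},\qquad J_k=\frac{\sum_nb_nh_{n,k}}{\sigma_h\sqrt{N'}}.$$

The variable $H_k$ has mean one and variance $\gamma^2$. The variable $J_k$ is a normalized sum of independent differences of identically distributed gains. It is therefore symmetric with variance one, and by the central limit theorem it is admissible for $N\ge N_0$.

Take $V=V_0$, $D=\Delta/(4\varepsilon\lambda)$ and

$$F^\circ=\max\{B+\varepsilon(x+y),\,-3\varepsilon D\}.$$

Translate coordinates so that $x_0=y_0=0$ and $z_0=\eta D/2$. By (7), $0\le F^\circ(\theta_0)\le\varepsilon D$, so the initial gap of $F$ is at most $\Delta$.

On the half-space $\mathcal H=\{x+y>-3D\}$, the first term attains the maximum. Stop the process, by setting its steps to zero, if it leaves $\mathcal H$. Since $\sigma>0$, we have $z_k\ne0$ almost surely. By (13), the first three coordinates obey (9) with steps $\lambda\alpha_k$ and

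$$(\mathbb E_k\|e_k\|^2)^{1/2}\le C(\varepsilon+\gamma+\sigma/\lambda)\le c_1\eta,$$

provided that $N_0$ is large and $c$ is small.

Lemma 2 gives (11), with steps $\lambda\alpha_j$, except with probability $C\lambda\bar\alpha/(\eta D)\le\bar\alpha L^2/(c\Delta)$. When (11) holds, the process never stops. Moreover,

$$F(\theta_k)\ge\lambda\varepsilon(x_k+y_k)\ge\frac{\varepsilon\eta\lambda^2}{20}\sum_{j<k}\alpha_j-\frac\Delta4.$$

Since $F(\theta_0)\le\Delta/4$, this proves (4).

Every convex combination of iterates has $x+y\ge-D$, so the closed ball of radius $D$ around it lies in $\mathcal H$. Every Clarke subgradient of $F$ in $\mathcal H$ has second coordinate $\lambda\varepsilon$. As $D\ge\Delta/L$, this proves (5). ∎

For Corollary 1, mollify each $f_n$ at radius $\iota$ and interpolate it on a common regular triangulation of mesh $\iota^2$. The mollified Hessians are $O(1/\iota)$, so interpolation changes the gradients by $O(\iota)$. As $\iota\to0$, the new losses converge uniformly and are eventually $M$-Lipschitz. Their average has $y$-derivative $\lambda\varepsilon+O(\iota)$ on $\mathcal H$, outside a boundary layer of width $O(\iota)$. Their subgradients converge at every point near which the original losses are smooth, and the original iterates are almost surely such points.

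Given equal pasts and equal gains, the two laws of $v_k$ are Gaussian with covariance $\sigma^2I_d$. They can be coupled to agree except with probability at most $\min\{1,\|\text{difference of means}\|/\sigma\}$. By dominated convergence, the two runs agree through time $T$ with probability tending to one. A sufficiently small $\iota$ proves the corollary. ∎

### C. PROOF OF THEOREM 2

Replacing $f_n(\theta)$ by $Rf_n(\theta/R)$ reduces the claim to $R=1$. We wrap the construction around a circle. Let $(\varrho,\varphi)$ be polar coordinates in the plane of the first two variables, and now let

$$x=\log(\varrho/\sqrt2)+\varphi,\qquad y=\log(\varrho/\sqrt2)-\varphi,\qquad q=x+y.$$

The gradients of $x$ and $y$ are orthogonal, with squared norm $e^{-q}$. Put $w=\eta^2$. On the solid ring $\mathcal A=\{|q|<3w,\ |z|<3w\}$, define

$$F^\circ=B+\varepsilon q+(q-w)_+,\qquad V=V_1=q-r.$$

These functions are single-valued, because a full turn adds $2\pi$ to $u$ and $1/\ell_m$ is an integer for every active $m$. They are $C$-Lipschitz on $\mathcal A$. Extend them to bounded $C$-Lipschitz functions on $\mathbb R^3$, and define the losses by (12). Translate so that $x_0=y_0=0$ and $z_0=w/10$.

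Follow the iterates in the coordinates $(x,y,z)$, continuing $\varphi$ along each step, and stop if they leave $\mathcal A$. If a step in the three physical variables is longer than $w$, record only its linearization and then stop. For shorter steps, the linearization error is at most $Cw$ times the step length. Also, $e^{-q}=1+O(w)$ on $\mathcal A$.

By (13), the recorded process therefore satisfies (9), with steps $\lambda\alpha_k$ and the additional term $\mathbf 1\{q_k>w\}(1,1,0)$ inside the parentheses. Its error has conditional root mean square at most $C(\eta^2+\gamma+\sigma/\lambda)\le c_1\eta$. Consequently:

- The conditional drift of $z_k$ points toward zero, by (7).
- The drift of $q_k$ is nonpositive when $q_k>w$, because of the additional term.
- The drift of $\Psi$ is nonnegative when $q_k<0$, by (10).

The martingale parts of $z$, $q$ and $\Psi$ have second moments at most $C\lambda^2A$. The same bound holds for the expected sum of squared step lengths. By Doob's and Markov's inequalities, except with probability $C\lambda^2A/w^2$, all three martingales stay within $w/10$ of zero and all physical and recorded steps are shorter than $w/10$.

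On this event, each martingale changes by at most $w/5$ over any time interval. Considering the last change of sign of $z$, or time zero, gives $|z_k|\le w$. Considering the last time at which $q\le w$ gives $q_k\le2w$. If $q_k<0$, let $j<k$ be the last time with $q_j\ge0$. By (7),

$$q_k\ge\Psi(\theta_k)-w\ge\Psi(\theta_{j+1})-\tfrac65w\ge q_{j+1}-\tfrac65w\ge-2w.$$

The process thus never stops, and it remains in a compact subset of $\mathcal A$. The other $d-3$ coordinates are $L^2$-bounded martingales, so they converge.

On $\mathcal A$ we have $\partial_yF=\lambda\varepsilon+\lambda\mathbf 1\{q>w\}\ge\lambda\varepsilon$ almost everywhere. The coordinate vector field $\partial_y$ is continuous and has norm at most $2$. Hence $S_0\ge\lambda\varepsilon/2$ at every cluster point. ∎

### D. PROOF OF THEOREM 3

Rescale the losses, noise and steps so that $M=2K$. We return to Cartesian coordinates, set $D=\Delta/(4\varepsilon)$, and start at $x_0=y_0=0$, $z_0=\eta D/4$. We build the variable $J$ into the loss itself.

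*1) The random loss.* Tile the $(x,y)$-plane by unit squares, indexed by $i\ge1$, with one centered at the origin. Cut square $i$ into an odd number of horizontal cells of equal height $\beta_i$. The heights and the amplitudes $0<\iota_i<\varepsilon\min\{D,\beta_i\}/4$ are chosen in step 3.

Independently for each cell $I$, draw $U_I$ uniformly from $[0,2]$. Independently of $U_I$, let $Y_I=KV_0$ with probability $K^{-2}$. Otherwise let $Y_I(\theta)=\sqrt2K\theta^{(4)}$, where $\theta^{(4)}$ is the fourth coordinate.

Let $\Lambda(t)=\operatorname{dist}(t,2\mathbb Z)$. Over a cell $I$ of square $i$, put

$$\rho(\theta)=\min\Big\{\iota_i\Lambda\big(U_I+Y_I(\theta)/\iota_i\big),\ \frac\varepsilon2\operatorname{dist}\big((x,y),\partial I\big)\Big\}.$$

This function vanishes on cell boundaries and is $\sqrt2K$-Lipschitz. It also satisfies $|\partial_y\rho|\le\varepsilon/2$ almost everywhere. Define

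$$F=\max\{B+\varepsilon(x+y)+\rho,\ -3\varepsilon D\}.$$

Then $F$ is $M$-Lipschitz and has initial gap at most $\Delta$. On $\mathcal H$, it satisfies $F\ge\varepsilon(x+y)$ and $\partial_yF\ge\varepsilon/2$ almost everywhere.

Call $\theta_k$ *fresh* if it lies over a previously unvisited cell, at distance more than $2\iota_i/\varepsilon$ from its boundary. The initial point is fresh. Stop at the first iterate that is not fresh or lies outside $\mathcal H$.

At a fresh point, the value of $\Lambda$, the sign of $\Lambda'$ and the type of $Y_I$ are independent of each other and of the past. Thus, even conditionally on $F(\theta_k)$, the vector $\zeta_k=\nabla\rho(\theta_k)$ has the following law. With probability $K^{-2}$ it is $\pm K\nabla V_0$. Otherwise it is $\pm\sqrt2K$ times the fourth unit vector. The signs are uniform.

In particular, $\|\zeta_k\|=\sqrt2K$, and the first three coordinates of $\zeta_k$ equal $J_k\nabla V_0$ with $J_k$ admissible. We include $F(\theta_k)$ in $\mathcal F_k$.

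*2) Dependence on the current norm.* We have $v_k=H_k\nabla F(\theta_k)+\sigma\xi_k$. By rotational invariance, $t_0=\mathbb E\|\zeta_k+\sigma\xi_k\|$ does not depend on the direction of $\zeta_k$, and $t_0\ge\sqrt2K$. The Gaussian Poincaré inequality gives

$$\big|\|v_k\|-t_0\big|\le C\eta+X_k,\qquad(\mathbb E_kX_k^2)^{1/2}\le2K\gamma+\sigma,$$

where $X_k=2K|H_k-1|+\big|\|\zeta_k+\sigma\xi_k\|-t_0\big|$.

Set $\hat\alpha_k=A_k(t_0)$. The two monotonicity conditions on $A_k$ imply

$$a_k\min\{1,M/t_0\}\le\hat\alpha_k\le2\bar\alpha,\qquad \Big|\frac{A_k(t)}{\hat\alpha_k}-1\Big|\le\frac{|t-t_0|}t.$$

Let $v_k'$ denote the first three coordinates of $v_k$. Replacing $\alpha_k$ by $\hat\alpha_k$ contributes to $e_k$ a term of norm at most $(C\eta+X_k)\|v_k'\|/\|v_k\|$.

The last ratio is always at most one. It is at most $C\eta$ if $J_k=0$, $|H_k-1|\le1/2$, and the first four noise coordinates have norm at most $\eta$. These conditions fail with probability at most $K^{-2}+4\gamma^2+4\sigma^2/\eta^2$. Therefore (9) holds with steps $\hat\alpha_k$ and

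$$(\mathbb E_k\|e_k\|^2)^{1/2}\le C\big(\eta/K+\eta^2+K\gamma+\sigma\big)\le c_1\eta,$$

by the order in which the constants were chosen.

*3) Freshness.* Fix one of the first three coordinates. Condition on $\mathcal F_k$, $\zeta_k$, $H_k$ and all other noise coordinates. The increment in the chosen coordinate is $-sA_k(t)$, where $s$ is Gaussian with variance $\sigma^2$, $t=\sqrt{s^2+m^2}$, and $m$ is the norm of the remaining coordinates of $v_k$.

The function $A_k$ is locally Lipschitz, with $A_k'(t)\ge-A_k(t)/t$ almost everywhere. Hence

$$\frac{d}{ds}\big(sA_k(t)\big)\ge A_k(t)\frac{m^2}{t^2}\ge a_k\min\{1,M/t\}\frac{m^2}{t^2}.$$

The probabilities that $m$ is very small or $t$ is very large tend to zero, uniformly over rules and histories. Outside these events, the increment has a uniformly bounded conditional density. It follows that $z_{k+1}\ne0$ almost surely. It also follows that, for fixed $k$, the probability of landing in a set determined by the past tends to zero with the Lebesgue measure of that set. This convergence is uniform over the rule and over $\beta_i,\iota_i$.

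Since $\sum a_k=\infty$, each square $i$ has a deterministic time $k_i$ after which (11) excludes a visit by the unstopped process. This time does not depend on the cell parameters.

A nonfresh arrival in square $i$ at a time $k\le k_i$ requires one of two events. Either $y_k$ lies in a set of measure at most $k_i\beta_i+4\iota_i/(\varepsilon\beta_i)$, or $x_k$ lies in a set of measure at most $4\iota_i/\varepsilon$. Both sets are determined by the past. Choose $\beta_i$, and then $\iota_i$, so small that the total probability of these events over $1\le k\le k_i$ is at most $2^{-i}\bar\alpha M^2/\Delta$.

*4) Conclusion.* Apply Lemma 2 to the stopped process and sum the preceding bounds over $i$. With probability at least $1-\bar\alpha M^2/(c\Delta)$, inequality (11) holds with steps $\hat\alpha_k$ and the process never stops. Since $\sum\hat\alpha_k=\infty$, we obtain $F(\theta_k)\ge\varepsilon(x_k+y_k)\to\infty$. Finally, $\partial_yF\ge\varepsilon/2$ on $\mathcal H$ gives (5) as in the proof of Theorem 1. ∎

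## REFERENCES

[1] T. L. S. Gez and K. Cohen, "Subgradient descent learning over fading multiple access channels with over-the-air computation," *IEEE Access*, vol. 11, 2023.

[2] T. Sery and K. Cohen, "On analog gradient descent learning over multiple access fading channels," *IEEE Trans. Signal Process.*, vol. 68, pp. 2897–2911, 2020.

[3] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, no. 5, pp. 3546–3557, 2020.

[4] J. Zhu, Y. Shi, Y. Zhou, C. Jiang, W. Chen, and K. B. Letaief, "Over-the-air federated learning and optimization," 2023, *arXiv:2310.10089*.

[5] H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," 2026, *arXiv:2609.08312*.

[6] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Found. Comput. Math.*, vol. 20, 2020.

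[7] J. Bolte and E. Pauwels, "Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning," *Math. Program.*, vol. 188, 2021.

[8] A. Daniilidis and D. Drusvyatskiy, "Pathological subgradient dynamics," *SIAM J. Optim.*, vol. 30, no. 2, 2020.

[9] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," *Math. Oper. Res.*, vol. 47, no. 4, 2022.

[10] V. Patel and A. S. Berahas, "Gradient descent in the absence of global Lipschitz continuity of the gradients," 2022, *arXiv:2210.02418*.

[11] J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," 2026, *arXiv:2610.11298*.

[12] S. Li and J. Hu, "Stochastic subgradient descent at sharply repulsive points: A bounded noise counterexample and Gaussian noise avoidance," 2026, *arXiv:2610.07777*.

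[13] A. A. Goldstein, "Optimization of Lipschitz continuous functions," *Math. Program.*, vol. 13, 1977.

[14] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," in *Proc. ICML*, 2020.

[15] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," in *Proc. ICML*, 2023.

[16] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," in *Proc. COLT*, 2023.

[17] G. Kornowski, "The complexity of finding stationary points in nonsmooth nonconvex optimization," 2026, *arXiv:2609.17780*.

[18] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[19] L. Kong and M. Tao, "Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function," in *Proc. NeurIPS*, 2020.

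[20] L. E. Dubins and L. J. Savage, "A Tchebycheff-like inequality for stochastic processes," *Proc. Nat. Acad. Sci. USA*, vol. 53, no. 2, pp. 274–275, 1965.
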